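# The statistical cost of zero mean ANOVA kernels in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a Gaussian field on $[0,1]^d$ with a tensor product covariance, kriging with that covariance becomes accurate at about $e^{dh}$ random design points, where $h$ is the entropy of the univariate eigenvalues. We show that kriging with the zero mean ANOVA kernels of Durrande, Ginsbourger, Roustant and Carraro is still no better than the null predictor at $e^{d(h+c)}$ points, for some $c>0$. The bound applies to Matérn and Gaussian covariances. It is uniform over the univariate kernels, over hierarchical weights and over the regularization parameter, interpolation included. When the ratio of the prior variance to the regularization parameter is bounded, we also find the best exponent over all designs and all kernels with independent ANOVA terms.

## 1 Introduction

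Let $f$ be a function of $d$ variables whose ANOVA representation is to be recovered from few evaluations. Durrande, Ginsbourger, Roustant and Carraro [1] constructed kernels for which this representation can be read directly from the kriging predictor, and observed that they can replace the usual kernels at almost no computational cost. This article shows that the replacement costs an exponential factor in the number of evaluations, and that other zero mean univariate kernels cannot avoid it. We first recall how many evaluations are needed with the usual kernels. We then prove an inequality for orthonormal bases containing the constant function, and deduce the lower bound from it.

### 1.1 Kriging of tensor product fields

Let $\mu$ be the uniform measure on $D=[0,1]$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$ or $L^2(\mu^d)$, and $P_Z$ is the orthogonal projection onto a subspace $Z$. By a kernel we mean a function with a pointwise expansion
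$$k(x,y)=\sum_j\rho_j\varphi_j(x)\varphi_j(y),$$
where $(\varphi_j)$ is an orthonormal basis of $L^2$ and the $\rho_j\ge0$ are summable. By Mercer's theorem, this includes all continuous covariances. We fix a kernel $k$ on $D$ with integral operator $T$, and assume throughout:

**H1.** (i) $k(x,x)=1$ for all $x$. (ii) $\sum_j\rho_j\log^2\rho_j\le V$ for some $V\ge1$.

Let $f$ be the centered Gaussian field with covariance $K(\mathbf x,\mathbf y)=\prod_i k(x_i,y_i)$. The null predictor has error $\mathbb E\|f\|^2=1$. The design $\mathcal X_1,\dots,\mathcal X_n\in D^d$ is independent of $f$. The vector $\mathbf F$ contains the values $f(\mathcal X_l)$, plus independent centered noise of variance at most $1$, possibly zero. Thus $\mathbb E|\mathbf F|^2\le 2n$.

For a kernel $L$ on $D^d$ and $\lambda\ge0$, the predictor based on $L$ is
$$m_\lambda(\mathbf x)=\boldsymbol\ell(\mathbf x)^t(\mathrm L+\lambda \mathrm I)^{-1}\mathbf F,\tag{1}$$
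where $\boldsymbol\ell(\mathbf x)=(L(\mathcal X_l,\mathbf x))_l$ and $\mathrm L$ is the Gram matrix. Interpolation corresponds to $\lambda=0$, with a pseudo-inverse if necessary.

By H1, the $\rho_j$ sum to one. Let $Y=\log(1/\rho_j)$, with $j$ drawn according to $\rho$, and let
$$h=\mathbb EY=-\sum_j\rho_j\log\rho_j .$$
Any nonnegative variable $Y$ with $\mathbb EY^2\le V$ satisfies
$$\mathbb Ee^{-\theta Y}\le \exp(-\theta\,\mathbb EY+\theta^2V/2),\qquad\theta\ge0.\tag{2}$$
By Chernoff's bound, for $s>0$ the eigenvalues of $K$ above $e^{-d(h-s)}$ sum to at most $e^{-s^2d/(2V)}$. Hence, for any random subspace $Z$ independent of $f$,
$$\mathbb E\|P_Zf\|^2\le e^{-s^2d/(2V)}+e^{-d(h-s)}\,\mathbb E\dim Z.\tag{3}$$
All linear predictors therefore fail when $n\le e^{d(h-\varepsilon)}$.

Conversely, let the design consist of $n\ge e^{d(h+\varepsilon)}$ independent uniform points. At most $e^{d(h+\varepsilon/2)}$ eigenvalues of $K$ exceed $e^{-d(h+\varepsilon/2)}$, and their sum tends to $1$. Each corresponding coefficient $\langle f,\varphi\rangle$ is estimated by $\frac1n\sum_lF_l\varphi(\mathcal X_l)$ with mean squared error at most $2/n$. Kriging with $L=K$ and $\lambda$ equal to the noise variance is the best linear predictor, so its error tends to $0$. The same holds for Latin hypercubes, which increase the variance of a sample mean by at most a factor $n/(n-1)$ [5].

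The threshold $e^{dh}$ is classical for the approximation of tensor product fields [4]. It will be our reference.

### 1.2 Zero mean ANOVA kernels

Let $R(x)=\int k(x,s)\,d\mu(s)$ and $\bar R=\int R\,d\mu$. The construction of [1] replaces $k$ by
$$k_0(x,y)=k(x,y)-R(x)R(y)/\bar R,$$
whose sections have zero mean, and uses $K^*_{ANOVA}=\prod_i(1+k_0(x_i,y_i))$.

We allow more freedom. For $B\ge1$, let $\mathcal K_B$ be the class of kernels
$$L(\mathbf x,\mathbf y)=\sum_{I\subset\{1,\dots,d\}}\gamma_I\prod_{i\in I}k_0^i(x_i,y_i),$$
where the $k_0^i$ are arbitrary kernels with zero mean sections, and the weights $\gamma_I\ge0$ are hierarchical:
$$\gamma_{I\cup\{i\}}\|k_0^i\|_{op}\le B\gamma_I\quad\text{for } i\notin I.$$
The $k_0^i$ and $\gamma_I$ may depend on $d$ and on $k$. The class $\mathcal K_1$ contains every $K^*_{ANOVA}$ built from kernels bounded by $1$, and its truncations at any interaction order. The order-dependent weights of [3] are covered when their successive ratios are bounded.

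For each $i$, choose an orthonormal basis $(e^i_a)_{a\ge0}$ of eigenfunctions of $k_0^i$ with $e^i_0=1$. Write $e_{\mathbf a}(\mathbf x)=\prod_ie^i_{a_i}(x_i)$, and let $\mathbf a^J$ be the multi-index $\mathbf a$ with its entries in $J$ set to $0$. We will only use that
$$L(\mathbf x,\mathbf y)=\sum_{\mathbf a}\Lambda_{\mathbf a}e_{\mathbf a}(\mathbf x)e_{\mathbf a}(\mathbf y),\qquad \Lambda_{\mathbf a^J}\ge B^{-|J|}\Lambda_{\mathbf a}.\tag{4}$$

### 1.3 The cost of changing the kernel

If $R$ is a positive constant, then $K$ is already a zero mean ANOVA kernel and nothing is lost. Our main result, Proposition 5, applies to every continuous $k$ for which $R$ is not constant. It shows that all kernels of $\mathcal K_B$ fail on random designs of size $e^{d(h+c)}$. Proposition 6 gives an exact exponent in a regularized setting.

The closest earlier work is by Ginsbourger et al. [2]. They showed that zero mean ANOVA kernels make the ANOVA terms of the field independent. In an experiment with a Gaussian covariance and $d=30$, they found that dropping the cross-covariances between these terms had almost no effect, and they left the analytical study open.

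Other known results do not decide the question. The theory of misspecified kriging [6] concerns a fixed dimension. Embedding theorems [7] compare the norms of tensor product spaces, but a large embedding constant does not give a lower bound on $n$. For product kernels, failure with polynomially many points is proved in [8], whereas we need failure at sample sizes where $K$ succeeds.

We borrow from [9, 10] the idea that a Gram matrix regularizes itself. Their lower bounds on the Gram matrix require its diagonal terms to be comparable with their mean. For $K^*_{ANOVA}$ this generally fails by an exponential factor, and Section 2 supplies a substitute.

## 2 Bases containing the constant function

### 2.1 An inequality in dimension one

For $t\ge0$ let $R_t=(\mathrm{Id}+tT)^{-1}R$, and define
$$\Delta(k)=\int_D\ \min_{v\in[1,\infty]}\int_{1/2}^1\Big(R_t(x)-\frac1{t+v}\Big)^2dt\ d\mu(x).$$
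In Propositions 1, 3 and 5, $\Delta$ is any number with $0<\Delta\le\min(1,\Delta(k))$, and $\omega=\Delta/8$.

Let $(e_a)_{a\ge0}$ be an orthonormal basis of $L^2(\mu)$ with $e_0=1$. Put $b_{ja}=\langle\varphi_j,e_a\rangle$, and draw a pair $(j,a)$ with probability $\rho_jb_{ja}^2$, as in [13].

**Proposition 1.** *Let $0<\theta\le1/2$. For every finitely supported sequence $\sigma_a\ge0$ with $\sigma_0>0$,*
$$\int_D\Big(\sum_a\sigma_ae_a^2\Big)^{-\theta}d\mu\le\frac1{1+\theta\Delta/2}\ \mathbb E\Big[\Big(\frac{\sigma_a}{\rho_j}+\omega\sigma_0\Big)^{-\theta}\Big].$$

Without the prefactor and the term $\omega\sigma_0$, this is a case of the quantum data processing inequality. The proof follows Petz's resolvent argument [11] and keeps its remainder, as do Carlen and Vershynina [12]. The additional step is to test the remainder against $e_0=1$, which gives a gain independent of the basis and of $\sigma$.

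*Proof.* By homogeneity, assume $\sigma_0=1$. Then $v=\sum_a\sigma_ae_a^2\ge1$. Fix $t>0$, and set $g=1/(t+v)$ and $g_{ja}=\langle g\varphi_j,e_a\rangle$. Parseval's identity and $\sum_j\rho_j\varphi_j^2=1$ give
$$\sum_{j,a}\rho_jb_{ja}g_{ja}=\int g\,d\mu,\qquad\sum_{j,a}\rho_jg_{ja}^2=\int g^2d\mu,\qquad\sum_{j,a}\sigma_ag_{ja}^2=\int vg^2d\mu.$$
Since $(t+v)g^2=g$, expanding the squares shows that
$$\mathbb E\Big[\frac1{t+\sigma_a/\rho_j}\Big]-\int\frac{d\mu}{t+v}=\sum_{j,a}(t\rho_j+\sigma_a)\Big(g_{ja}-\frac{\rho_jb_{ja}}{t\rho_j+\sigma_a}\Big)^2,\tag{5}$$
where pairs with $\rho_j=\sigma_a=0$ are omitted. For $a=0$ we have
$$t\rho_j+\sigma_0\ge1,\qquad g_{j0}=\langle g,\varphi_j\rangle,\qquad\frac{\rho_jb_{j0}}{t\rho_j+1}=\langle R_t,\varphi_j\rangle .$$
Keeping only these terms, we see that Eq. 5 is at least $\|R_t-1/(t+v)\|^2$.

Now use the representation
$$(y+\omega)^{-\theta}=\frac{\sin\pi\theta}{\pi}\int_\omega^\infty\frac{(t-\omega)^{-\theta}}{t+y}\,dt,\qquad y\ge0.$$
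We have $\sin\pi\theta\ge2\theta$, and $(t-\omega)^{-\theta}\ge1$ on $[1/2,1]$. Integrating Eq. 5 therefore gives
$$\mathbb E\big[(\sigma_a/\rho_j+\omega)^{-\theta}\big]\ge\int(v+\omega)^{-\theta}d\mu+\frac{2\theta\Delta}{\pi}.$$
As $v\ge1$, we have $(v+\omega)^{-\theta}\ge v^{-\theta}-\theta\omega$. Since $2/\pi-1/8>1/2$, the right hand side is at least $\int v^{-\theta}d\mu+\theta\Delta/2$. The result follows from $\int v^{-\theta}d\mu\le1$. ∎

### 2.2 Remarks on the constant $\Delta(k)$

**Proposition 2.** *If $k$ is continuous and $R$ is not constant, then $\Delta(k)>0$.*

*Proof.* Let $b_j=\langle\varphi_j,1\rangle$. By the Cauchy–Schwarz inequality, $\sum_j\rho_j|b_j\varphi_j(x)|\le1$. Hence
$$R_t(x)=\sum_j\frac{\rho_jb_j\varphi_j(x)}{1+t\rho_j}$$
is analytic for $t>-1$.

Suppose that $\Delta(k)=0$. For almost every $x$, there is then $u\in[0,1]$ with $R_t(x)=u/(1+tu)$ on $[1/2,1]$, and thus for all $t>-1$. Comparing Taylor coefficients at $0$ gives $(T^s1)(x)=R(x)^s$ for every integer $s\ge1$. Integrating,
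$$\int R^sd\mu=\sum_jb_j^2\rho_j^s .$$
Compactly supported probability measures are determined by their moments, so the image of $\mu$ under $R$ is $\sum_jb_j^2\delta_{\rho_j}$. Its support is countable. Since $R$ is continuous, this support is the interval $R(D)$, so $R$ is constant. ∎

**Example 1: usual kernels.** Let $k(x,y)=\kappa(|x-y|)$, where $\kappa$ is continuous and strictly decreasing, $\kappa(0)=1$, and $1-\kappa(u)=O(u^\alpha)$ for some $\alpha>0$. Then $R'(x)=\kappa(x)-\kappa(1-x)$ is not identically zero, so $\Delta(k)>0$.

Approximating the univariate process by a step function with $N$ steps shows that the eigenvalues beyond the $N$ largest sum to $O(N^{-\alpha})$. In decreasing order they satisfy $\rho_j=O(j^{-1-\alpha})$, and H1 holds. This covers the Matérn, Gaussian and power-exponential kernels. It also covers the usual ANOVA kernels built from them, through the factor $(1+\kappa)/2$.

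### 2.3 Generalization to product bases

Consider any product basis $(e_{\mathbf a})$ with $e_0^i=1$. The numbers $P(\mathbf a)=\mathbb E\langle f,e_{\mathbf a}\rangle^2$ form a product probability. The next result concerns sets of basis functions that carry a small part of the variance of $f$. After a slight enlargement, the sum of their squares is exponentially larger than $e^{dh}$ at nearly every point.

**Proposition 3.** *There are $\delta,c_1>0$, depending only on $(\Delta,V,B)$, with $B^\delta\le e^{\Delta/16}$ and $c_1\le\Delta/16$, such that the following holds. Let $\mathcal A,\mathcal A'$ be finite sets of multi-indices. Assume that*
$$P(\mathcal A)\ge q:=e^{-\delta^2d/2},$$
*and that $\mathbf a^J\in\mathcal A'$ whenever $\mathbf a\in\mathcal A$ and $|J|\le\delta d$. Then $N=\sum_{\mathbf a\in\mathcal A'}e_{\mathbf a}^2$ satisfies*
$$\mu^d\big\{1+N\le e^{d(h+\Delta/8)}\big\}\le2e^{-c_1d}.$$

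*Proof.* Set $M=6V/\Delta$ and $w=\log(1/\omega)$. Choose the largest $\delta$, and then the largest $\theta\le1/2$, such that
$$\delta(w+M)\le\frac\Delta{24},\qquad B^\delta\le e^{\Delta/16},\qquad\frac{\theta V}2\le\frac\Delta{24},\qquad\theta(w+\sqrt V)\le\frac{\delta^2}2 .$$

Draw independent pairs $(j_i,a_i)$ as in Section 2.1, using the basis $(e_a^i)$ in coordinate $i$. Then $\mathbf a$ has law $P$, and the $Y_i=\log(1/\rho_{j_i})$ are independent copies of $Y$. We claim that, for every finitely supported array $\sigma\ge0$ with $\sigma_{\mathbf 0}>0$,
$$\int\Big(\sum_{\mathbf a}\sigma_{\mathbf a}e_{\mathbf a}^2\Big)^{-\theta}d\mu^d\le\frac{\mathbb E\,Q^{-\theta}}{(1+\theta\Delta/2)^d},\qquad Q=\sum_J\omega^{|J|}\sigma_{\mathbf a^J}\prod_{i\notin J}e^{Y_i}.\tag{6}$$
Indeed, apply Proposition 1 in $x_1$ with the other variables fixed. This replaces $\sigma$ by the array $\sigma_{a_1,\mathbf a'}/\rho_{j_1}+\omega\sigma_{0,\mathbf a'}$, indexed by $\mathbf a'=(a_2,\dots,a_d)$. The new array is finitely supported and positive at the origin, so Eq. 6 follows by induction.

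Take $\sigma=\mathbf 1_{\mathcal A'}+\mathbf 1_{\{\mathbf 0\}}$, so that the integrand is $(1+N)^{-\theta}$. The term $J=\{1,\dots,d\}$ always gives $Q\ge\omega^d$. If $\mathbf a$ differs from an element of $\mathcal A$ on a set $J$ with $|J|\le\delta d$, then $\mathbf a^J\in\mathcal A'$, and
$$Q\ge\exp\Big(\sum_{i=1}^d\min(Y_i,M)-\delta d(w+M)\Big).$$

For a product probability and the Hamming distance, the bounded differences inequality [14] gives
$$P(\mathcal A)\,P\{\mathrm{dist}(\cdot,\mathcal A)\ge u\}\le e^{-u^2/d}.$$
This is the blowing-up lemma of [15]. The second bound on $Q$ therefore applies except with probability at most $q$.

Since $(Y-M)_+\le Y^2/(4M)$, we have $\mathbb E\min(Y,M)\ge h-\Delta/24$. Using Eq. 2 and $h\le\sqrt V$, we obtain
$$\mathbb E\,Q^{-\theta}\le q\,e^{\theta wd}+e^{-\theta d(h-\Delta/8)}\le2e^{-\theta d(h-\Delta/8)}.$$
Finally, $\log(1+\theta\Delta/2)\ge3\theta\Delta/8$. Eq. 6 now yields
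$$\int(1+N)^{-\theta}d\mu^d\le2e^{-\theta d(h+\Delta/4)},$$
and Markov's inequality gives the result with $c_1=\theta\Delta/8$. ∎

## 3 A lower bound for zero mean ANOVA kernels

In this section the design is random, and satisfies:

**H2.** Each $\mathcal X_l$ has law $\mu^d$. For $l\ne l'$, the pair $(\mathcal X_l,\mathcal X_{l'})$ has density at most $2$ with respect to $\mu^d\otimes\mu^d$.

Independent points satisfy H2. So does Latin hypercube sampling for $n\ge2d+1$, since its pair density is at most $(n/(n-1))^d$.

### 3.1 Small eigenvalues of the Gram matrix

Without regularization, small eigenvalues of $\mathrm L$ can give the predictor a very large RKHS norm. It will be enough to bound their number.

**Proposition 4.** *Let $L=\sum_{\mathbf a}\Lambda_{\mathbf a}e_{\mathbf a}\otimes e_{\mathbf a}$, let $\eta,N_0>0$, and set $N=\sum_{\Lambda_{\mathbf a}\ge\eta}e_{\mathbf a}^2$. Under H2, the number $r$ of eigenvalues of $\mathrm L$ below $\eta N_0/2$ satisfies*
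$$\mathbb Er\le n\,\mu^d\{N<N_0\}+8n^2/N_0 .$$

*Proof.* Let $\Pi=\sum_{\Lambda_{\mathbf a}\ge\eta}e_{\mathbf a}\otimes e_{\mathbf a}$, so that $L-\eta\Pi$ is positive semidefinite. On $G=\{l:N(\mathcal X_l)\ge N_0\}$, define the matrix
$$C_{ll'}=\frac{\Pi(\mathcal X_l,\mathcal X_{l'})}{\sqrt{N(\mathcal X_l)N(\mathcal X_{l'})}}.$$
It has unit diagonal, so at most $4\sum_{l\ne l'}C_{ll'}^2$ of its eigenvalues are below $1/2$. From H2 and $\int\Pi(\mathbf x,\mathbf y)^2d\mu^d(\mathbf y)=N(\mathbf x)$, we get
$$\mathbb E\big[C_{ll'}^2\mathbf 1_{l,l'\in G}\big]\le2/N_0\qquad(l\ne l').$$

Let $\alpha$ be supported on $G$, and suppose that $(\alpha_l\sqrt{N(\mathcal X_l)})_{l\in G}$ is orthogonal to the eigenvectors of $C$ with eigenvalue below $1/2$. Then $\alpha^t\mathrm L\alpha\ge\eta N_0|\alpha|^2/2$. By the min-max principle,
$$r\le n-|G|+4\sum_{l\ne l'}C_{ll'}^2,$$
and we take expectations. ∎

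### 3.2 Error of the predictor

**Proposition 5.** *Assume H1 and H2. There is $c>0$, depending only on $(\Delta,V,B)$, such that for every $d$, every $L\in\mathcal K_B$ and every $n\le e^{d(h+c)}$,*
$$\mathbb E\,\sup_{\lambda\ge0}\big(\|f\|-\|f-m_\lambda\|\big)_+^2\le56\,e^{-cd}.$$

The quantity in parentheses is the improvement of $m_\lambda$ over the null predictor.

*Proof.* Take $\delta,c_1,q$ from Proposition 3, and set
$$c_2=c_1/3\le\Delta/48,\qquad c=\min\big(c_2,\ \delta^2/2,\ c_2^2/(2V)\big).$$
If $e^{d\Delta/8}<2$, the claimed bound exceeds $1$ and is trivial. Otherwise $N_0=\frac12e^{d(h+\Delta/8)}$ is at least $1$.

Suppose first that $P\{\Lambda_{\mathbf a}>0\}\le q$. All predictors lie in the closed span $U$ of the corresponding $e_{\mathbf a}$. The improvement is at most $\|P_Uf\|$, and $\mathbb E\|P_Uf\|^2\le q$, as required.

In the remaining case, let $\eta>0$ be the largest eigenvalue of $L$ such that $P\{\Lambda_{\mathbf a}\ge\eta\}\ge q$. It exists because the eigenvalues accumulate only at $0$. The space $U=\mathrm{span}\{e_{\mathbf a}:\Lambda_{\mathbf a}>\eta\}$ then satisfies
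$$\mathbb E\|P_Uf\|^2\le q.\tag{7}$$

Set $\eta'=\eta B^{-\delta d}$. By Eq. 4, Proposition 3 applies to $\mathcal A=\{\Lambda_{\mathbf a}\ge\eta\}$ and $\mathcal A'=\{\Lambda_{\mathbf a}\ge\eta'\}$. By Proposition 4, the number $r$ of eigenvalues of $\mathrm L$ below $\eta'N_0/2$ satisfies
$$\mathbb Er\le2ne^{-c_1d}+16n^2e^{-d(h+\Delta/8)}\le18\,e^{d(h-2c_2)}.\tag{8}$$

Write $\mathbf F=\mathbf F'+\mathbf F''$, where $\mathbf F''$ is the projection of $\mathbf F$ onto the corresponding $r$ eigenvectors. Accordingly, $m_\lambda=m'+m''$. For every $\lambda$, the function $m''$ lies in the space $Z$ spanned by the $\boldsymbol\ell(\cdot)^tu$, where $u$ ranges over these eigenvectors. This space depends only on the design, and $\dim Z\le r$.

The other part is $m'=\boldsymbol\ell(\cdot)^t\alpha$ with $\alpha=(\mathrm L+\lambda\mathrm I)^{-1}\mathbf F'$. For every $\lambda\ge0$, we have $\alpha^t\mathrm L\alpha\le2|\mathbf F|^2/(\eta'N_0)$. Hence
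$$\|P_{U^\perp}m'\|^2=\sum_{\Lambda_{\mathbf a}\le\eta}\Lambda_{\mathbf a}^2\Big(\sum_l\alpha_le_{\mathbf a}(\mathcal X_l)\Big)^2\le\eta\,\alpha^t\mathrm L\alpha\le\frac{2B^{\delta d}|\mathbf F|^2}{N_0}.\tag{9}$$
The last expression does not depend on $\lambda$. Its expectation is at most $8e^{d(c_2-\Delta/16)}\le8e^{-cd}$.

Let $W=U+Z$. Projecting $f-m_\lambda$ onto $W^\perp\subset U^\perp$ gives
$$\|f\|-\|f-m_\lambda\|\le\|P_Wf\|+\|P_{U^\perp}m'\|.\tag{10}$$
The orthogonal complement of $U$ in $W$ has dimension at most $r$ and is independent of $f$. Eqs. 7 and 8, together with Eq. 3 for $s=c_2$, give
$$\mathbb E\|P_Wf\|^2\le q+e^{-c_2^2d/(2V)}+18e^{-c_2d}\le20e^{-cd}.$$
We conclude from Eq. 10 and $(x+y)^2\le2x^2+2y^2$. ∎

Summing this bound over a list of kernels and applying Minkowski's inequality shows that model selection does not help.

**Corollary of Proposition 5.** *Fix at most $e^{cd/2}$ kernels of $\mathcal K_B$ before drawing the design, and let $n\le e^{d(h+c)}$. If the kernel and $\lambda\ge0$ are selected from the data in any way, the resulting predictor satisfies*
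$$\liminf_{d\to\infty}\mathbb E\|f-m\|^2\ge1 .$$

For each covariance of Example 1, kriging with $K$ already has vanishing error with $\lceil e^{d(h+c/2)}\rceil$ independent or Latin hypercube points.

**Example 2: one observation against exponentially many.** Let $\varphi:D\to\{-1,1\}$ have mean $s=1/\sqrt2$, and let
$$k(x,y)=\beta+(1-\beta)\varphi(x)\varphi(y),\qquad\beta=d^{-2},\quad d\ge2.$$
Up to a constant factor, $K$ is a usual ANOVA kernel. Since $|k|\ge1-2\beta$, kriging with $K$ from one noise-free observation has error at most $1-(1-2\beta)^{2d}\le4/d$.

The kernel $k$ has rank two, so H1 holds with $V=2$. As $\beta\to0$, $R_t$ tends to $s\varphi/(1+t)$ in $L^2$, uniformly on $[1/2,1]$. Since $1/(t+v)\ge0$,
$$\Delta(k)\ge\int_{1/2}^1\|\min(R_t,0)\|^2dt\longrightarrow\frac{1-s}2\cdot\frac{s^2}6>\frac1{100}.$$
Thus, for large $d$, every kernel of $\mathcal K_B$ fails with $e^{cd}$ random points, where $c$ depends only on $B$.

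The constants chosen in the proofs give $c\ge c_0(1+\log B)^{-4}$, with $c_0>0$ depending only on $\Delta$ and $V$. The separation therefore remains superpolynomial if $B$ grows like a power of $d$.

**Example 3: H2 cannot be dropped.** Take $\beta=0$ in Example 2, so that $f$ is a multiple of $\prod_i\varphi(x_i)$. Let
$$k_0^i(x,y)=\frac{(\varphi(x)-s)(\varphi(y)-s)}{s(1-s)}.$$
Then $L=\prod_i(1+k_0^i)$ belongs to $\mathcal K_3$. If $\varphi(x)=1$, we have $1+k_0^i(x,\cdot)=\varphi/s$. Interpolation at a single point whose coordinates all satisfy $\varphi=1$ recovers $f$ exactly.

## 4 The exact exponent for regularization problems

In the regularization framework of [1], $\lambda$ is the noise variance and the scale of the kernel is matched to the variance of the observations. It is then natural to bound $\mathrm{tr}(L)/\lambda$, where $\mathrm{tr}(L)=\int L(\mathbf x,\mathbf x)\,d\mu^d$. Under this condition we can drop H2, the product eigenbasis and the hierarchy of the weights.

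Let $P_I$ be the projection that extracts the ANOVA term indexed by $I$. We call $L$ *orthogonal* if its integral operator commutes with every $P_I$. This means that the associated Gaussian field has independent ANOVA terms. Define
$$k_c(x,y)=k(x,y)-R(x)-R(y)+\bar R,\qquad\bar k=\bar R+k_c.$$
As an operator, $\bar K=\prod_i\bar k(x_i,y_i)$ equals $\sum_IP_IKP_I$. This is the kernel tested in [2].

The eigenvalues of $\bar k$ sum to one, and we denote their entropy by $\bar h$. In an eigenbasis of $\bar k$ with $e_0=1$, they are the averages $\sum_jb_{ja}^2\rho_j$. Strict concavity of $-x\log x$ gives $\bar h\ge h$, with strict inequality when $R$ is not constant.

The operator of $\bar k$ is the average of $T$ and a unitary conjugate of $T$, so the entropy bound for mixtures [16] gives $\bar h\le h+\log2$. In quantum information, $\bar h-h$ is a block version of the relative entropy of coherence [17].

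**Proposition 6.** *Assume H1, fix $\varepsilon>0$ and let $d\to\infty$.*

*(a) For any designs, any orthogonal kernels $L$ and any $\lambda>0$ with $n\,\mathrm{tr}(L)/\lambda\le e^{d(\bar h-\varepsilon)}$, we have $\liminf\mathbb E\|f-m_\lambda\|^2\ge1$.*

*(b) For $n\ge e^{d(\bar h+\varepsilon)}$ independent uniform points, there are orthogonal kernels with $\mathrm{tr}(L)\le1$ for which $\mathbb E\|f-m_\lambda\|^2\to0$ at $\lambda=1$.*

*Proof.* (a) We may assume $L\ne0$. Let $U$ be spanned by the eigenfunctions of $L$ with eigenvalue above $\eta=\mathrm{tr}(L)e^{-d(\bar h-\varepsilon/2)}$. Then $\dim U\le e^{d(\bar h-\varepsilon/2)}$. Since $P_U$ commutes with the $P_I$,
$$\mathbb E\|P_Uf\|^2=\mathrm{tr}(P_UK)=\mathrm{tr}(P_U\bar K).$$
By the law of large numbers, the eigenvalues of $\bar K$ above $e^{-d(\bar h-\varepsilon/4)}$ have sum $o(1)$. The others contribute at most $e^{-\varepsilon d/4}$ to this trace, so it tends to $0$.

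As in Eq. 9, $\|P_{U^\perp}m_\lambda\|^2\le\eta|\mathbf F|^2/(4\lambda)$. This has expectation at most $e^{-\varepsilon d/2}$. We conclude as in Eq. 10.

(b) Let $U$ be spanned by the eigenfunctions of $\bar K$ with eigenvalue at least $e^{-d(\bar h+\varepsilon/2)}$. Let $N=\dim U$, and let $\Pi$ be the kernel of $P_U$. Then $N/n\to0$, and
$$\beta:=\mathbb E\|f-P_Uf\|^2=1-\mathrm{tr}(P_U\bar K)\to0.$$
Put $s=\sqrt{\beta+N/n}$ and $L=\Pi/(ns)$. This kernel is orthogonal, and its trace is at most $\sqrt{N/n}\le1$. At $\lambda=1$, the predictor $m$ minimizes
$$\sum_l(F_l-g(\mathcal X_l))^2+ns\|g\|^2\quad\text{over }g\in U.$$

The noise contributes at most $\mathrm{tr}\big(\mathrm L(\mathrm L+\mathrm I)^{-2}\big)/(ns)\le N/(4ns)\to0$ to the error. We may therefore assume that there is no noise. Comparison with $g=P_Uf$ then gives
$$\mathbb E\|m\|^2\le1+\beta/s\le1+s.$$

Add an independent uniform point $\mathcal X_0$, and let $m^+$ be the predictor with the same $L$ and $\lambda$ on the $n+1$ points. The same comparison and exchangeability give $\mathbb E\,(f-m^+)(\mathcal X_0)^2\le\beta+s$. The kriging update formula reads
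$$(f-m)(\mathcal X_0)=(1+v)\,(f-m^+)(\mathcal X_0),\qquad0\le v\le L(\mathcal X_0,\mathcal X_0),$$
where $v$ is the kriging variance of the model $L$ at $\mathcal X_0$. Since $\mathbb Ev\le1$, the variable $(f-m)(\mathcal X_0)$ tends to $0$ in probability.

This variable is bounded in $L^2$, and $f(\mathcal X_0)$ is standard normal. Their product is therefore uniformly integrable, so $\mathbb E\langle f,f-m\rangle\to0$. Finally,
$$\mathbb E\|f-m\|^2=\mathbb E\|m\|^2-1+2\,\mathbb E\langle f,f-m\rangle\le o(1).\qquad∎$$

Under the constraint $\mathrm{tr}(L)/\lambda\le1$, the best exponent for orthogonal kernels is thus exactly $\bar h$. For the covariance of Example 3, $h=0$ and $\bar h=\log2$, so the largest possible gap is attained. The particular construction of [1] does not reach $\bar h$.

**Corollary of Proposition 6.** *Suppose that $k$ has rank at least three and that $R$ is not constant. Fix $\tau>0$, and let $L$ be a multiple of $\prod_i(1+\tau k_0(x_i,y_i))$. Then statement (a) holds with $\bar h$ replaced by a strictly larger number.*

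*Proof.* Let $(\nu_a,e_a)$ be the eigenpairs of $1+\tau k_0$ normalized to have trace one, with $e_0=1$. Set
$$h^*=-\sum_a\langle e_a,Te_a\rangle\log\nu_a\in[0,\infty].$$
In the proof of (a), replace $\bar h$ by any finite $h'\le h^*$. The law of large numbers for $\sum_i\log(1/\nu_{a_i})$ under $P$ again gives $\mathbb E\|P_Uf\|^2\to0$, and the rest is unchanged.

The operators of $k$ and $\bar k$ have the same diagonal in this basis. Klein's inequality [16] therefore gives $h^*\ge\bar h$, with equality only if $\bar k$ is proportional to $1+\tau k_0$. In that case $k_c$ would be proportional to $k_0$. This is impossible, because $k_0$ has rank at least two, while
$$k_c-k_0=(R-\bar R)\otimes(R-\bar R)/\bar R$$
has rank one. ∎

## 5 Concluding remarks

For the usual stationary covariances, zero mean ANOVA kernels with hierarchical weights need exponentially more random evaluations than the original kernel. The cost comes from imposing independent ANOVA terms on the prior, and closed forms remain available without it. Since each $P_I$ is a tensor product, the predictor $\sum_l\alpha_lK(\mathcal X_l,\cdot)$ has the terms
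$$m_I(\mathbf x)=\sum_l\alpha_l\prod_{i\in I}\big(k(\mathcal X_{l,i},x_i)-R(\mathcal X_{l,i})\big)\prod_{i\notin I}R(\mathcal X_{l,i}).$$

The results concern large $d$. Our constant $c$ is very small when $R$ is nearly constant, so there is no conflict with the experiments of [1, 2]. The loss considered is $\|f-m\|^2=\sum_I\|f_I-m_I\|^2$, the total error on the ANOVA terms. We make no claim about the normalized Sobol indices.

The exact exponent for interpolation remains open. So does the case of maximin designs, which are covered by Proposition 6 but need not satisfy H2.
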